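\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gauss}{\gamma_{m,n}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}

\title[Almost norming faces]{Almost norming faces for homogeneous polynomials on convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let \(K\subset\R^n\) be a compact convex set, and let \(P\) be a real \(m\)-homogeneous polynomial, \(m\geq2\), chosen according to the Gaussian measure of the Bombieri norm. Write \(M(P)\) for the maximum of \(|P|\) on \(K\), and \(V_k(P)\) for its supremum on the faces of dimension at most \(k\). We prove that
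\[
\E M(P)\leq\Bigl(1+\frac Ck\Bigr)\E V_k(P)\qquad(k\geq1),
\]
where \(C\) depends neither on \(K\), nor on the dimension, nor on the degree. Thus faces of bounded dimension are almost norming for a typical polynomial on every finite-dimensional real normed space. No such estimate holds for the vertices, even on a bipyramid over the cube. We also prove that the norm is attained exactly on a face whose expected dimension is at most \(C(n\log m)^{1/3}\), and we give two sufficient conditions under which the vertices can replace the faces.
\end{abstract}

\maketitle

\section{Introduction}

A convex function on a compact convex set attains its maximum at an extreme point. Polynomials need not do so, and Carando and Zalduendo \cite{CZ} asked how large the set of polynomials attaining their norm on a given part of the unit sphere can be. The parts of greatest interest are the vertices and, more generally, the faces of low dimension.

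Most answers concern particular bodies. P\'erez-Garc\'ia and Villanueva \cite{PGV} treated quadratic polynomials on \(\ell_1^n\), with Lebesgue measure on the unit ball of symmetric bilinear forms. A proportion bounded away from zero misses the vertices, but almost all attain their norm on a face of low dimension. Random quadratic programs on the simplex also have sparse solutions \cite{CPZ,Chen}. The Gaussian measure \(\gauss\) of the Bombieri norm was used in \cite{PZ12,PZ19,PSZ} to study local extrema at vertices.

Two works are closest to ours. Pinasco and Zalduendo \cite{PZ26} proved that, for fixed degree, the vertices of the cube recover the norm of a \(\gauss\)-random polynomial up to a relative error \(O_\Prob(n^{-1/2})\). Their argument isolates the multilinear monomials, so it depends on the product structure of the cube. In the language of spin glasses, Sellke \cite{Sellke} showed that near-maximizers on the cube lie close to its corners. His method rests on a union bound, and it extends to polytopes with \(\exp(o(n^2))\) faces, with faces of dimension \(o(n)\) playing the role of corners.

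We ask what remains true on an arbitrary compact convex set \(K\subset\R^n\). Let \(K^{(k)}\) be the union of its faces of dimension at most \(k\), so that \(K^{(0)}\) is the set of extreme points. Set
\[
M(P)=\max_{x\in K}|P(x)|,\qquad V_k(P)=\sup_{x\in K^{(k)}}|P(x)|.
\]
There is no deterministic comparison between these quantities. On \([-1,1]^{2n}\), the polynomial \(\sum_{i\leq n}(x_i^2-x_{n+i}^2)\) has \(M=n\) and \(V_k=k\) for \(k\leq n\). Nor does the theorem of \cite{PZ26} extend as it stands: we shall see that on a bipyramid over the cube \(\E V_0/\E M\to0\).

Our main result says that this obstruction disappears as soon as edges are allowed. If \(P\) has degree \(m\geq2\) and is chosen according to \(\gauss\), then
\[
\E M(P)\leq\Bigl(1+\frac Ck\Bigr)\E V_k(P)\qquad(k\geq1),
\]
with an absolute constant \(C\). Consequently, for \(0<\eta<1\),
\[
\gauss\{P:V_k(P)\geq(1-\eta)M(P)\}\geq1-\frac{C}{\sqrt{k\eta}}.
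\]
The edges therefore determine the expected norm up to a universal factor, and faces of dimension \(O(1/\eta)\) determine it up to a relative error \(\eta\). Nothing is assumed about the symmetries of \(K\), its position, or the number of its faces, and the degree may grow with the dimension in any way. For the cube and fixed degree, the choice \(k\approx\sqrt n\) gives back the rate of \cite{PZ26}.

Our second result concerns exact attainment. If \(d(P)\) is the dimension of the smallest face containing the norming point, then, again for every \(K\),
\[
\E\, d(P)\leq C(n\log m)^{1/3}.
\]
We do not know whether the rate \(1/k\) or the exponent \(1/3\) is optimal.

Both proofs study the polynomial conditionally on the position of its maximum, and they never count faces. Gaussian integration by parts shows that the tangential Hessian of the conditional mean has, on average, a trace norm controlled by the maximum itself. Hence this mean can be strongly concave in only a few directions. Moving along the others leads to a face of low dimension at little cost. To make the estimate independent of the degree, we show that the maximum is rarely attained at a point from which one can reach much longer vectors of \(K\) in many tangential directions.

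Section 2 fixes notation, and Section 3 contains the integration by parts formula. In Section 4 we compare \(K\) with its edges. In Section 5 we split \(K\) into two parts and estimate each of them. The main result is proved in Section 6. Section 7 deals with exact attainment, and Section 8 with the vertices.

\section{Preliminaries}

Throughout, \(m\geq2\), and \(K\subset\R^n\) is a nonempty compact convex set different from \(\{0\}\). The letters \(C,c\) denote positive absolute constants, \(C_m,c_m\) may depend on \(m\), and \(|\cdot|\) is the Euclidean norm. For \(x\in K\), let
\[
D_K(x)=\{u\in\R^n:x\pm su\in K\text{ for some }s>0\}.
\]
This subspace is the direction of the smallest face containing \(x\). Thus
\[
K^{(k)}=\{x\in K:\dim D_K(x)\leq k\}.
\]
We need the following classical observation; see \cite{Dubins}.

\begin{lemma}\label{dubins}
The extreme points of the intersection of \(K\) with a closed half-space belong to \(K^{(1)}\).
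\end{lemma}

\begin{proof}
If \(\dim D_K(x)\geq2\), then \(D_K(x)\) contains a nonzero vector parallel to the bounding hyperplane. So \(x\) is not extreme in the intersection.
\end{proof}

Let \(\cH\) be the Hilbert space of symmetric \(m\)-tensors over \(\R^n\), and write \(x^m=x^{\otimes m}\), so that \(\ip{x^m}{y^m}=\ip xy^m\). A polynomial with law \(\gauss\) is
\[
P(x)=\ip G{x^m},
\]
where \(G\) is a standard Gaussian vector in \(\cH\). For bounded \(A\subset\R^n\), put
\[
W(A)=\E\sup_{x\in A}|P(x)|,\qquad W(\emptyset)=0.
\]
It is the supremum of the same quantity over the finite subsets of \(A\). If \(\sigma=\sup_A|x|^m\), then
\begin{equation}\label{basic}
c\sigma\leq W(A)\leq2\,\E\sup_AP+\sigma .
\end{equation}
By Gaussian concentration, \(\sup_A|P|\) has variance at most \(\sigma^2\), and each of its deviations above or below \(W(A)\) by more than \(t\) has probability at most \(\exp(-t^2/2\sigma^2)\). We also use the Sudakov minoration, the Sudakov--Fernique inequality and Dudley's bound in their usual forms \cite{Ver}.

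Fix a unit vector \(v\). Comparing covariances shows that, for \(t\in\R\) and \(u\perp v\),
\begin{equation}\label{expansion}
P(tv+u)=\sum_{j=0}^m\binom mj^{1/2}t^{m-j}P_j(u),
\end{equation}
where the \(P_j\) are independent Bombieri Gaussian polynomials of degree \(j\) on \(v^\perp\). In particular \(P_1=\ip g\cdot\), with \(g\) a standard Gaussian vector in \(v^\perp\). Conditioning on \(g\) and applying Jensen's inequality gives
\begin{equation}\label{linear}
W(A)\geq\sqrt m\,\E\sup_{x\in A}\bigl|\ip xv^{m-1}\ip gx\bigr|.
\end{equation}

Finally, let \(\theta\in[0,\pi/2]\) be the angle between the lines spanned by nonzero vectors \(x\) and \(y\). Then
\begin{equation}\label{lowerdist}
\|x^m\pm y^m\|^2\geq2|x|^m|y|^m(1-\cos^m\theta)
\geq2|x|^m|y|^m\bigl(1-\exp(-\tfrac m2\sin^2\theta)\bigr).
\end{equation}
In the other direction, \(1-a^m\leq m(1-a)\) for \(|a|\leq1\). Hence, if \(|x|,|y|\leq\rho\),
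\begin{equation}\label{upperdist}
\|x^m-y^m\|^2\leq(|x|^m-|y|^m)^2+m\rho^{2m-2}|x-y|^2 .
\end{equation}

\section{An integration by parts formula}

Let \(A\subset\R^n\setminus\{0\}\) be finite and nonempty, and let \(T\) be the set of vertices of \(\conv\{\pm x^m:x\in A\}\). Almost surely there is a unique \(\Phi\in T\) maximizing \(\ip G\Phi\), and the maximum equals \(\max_A|P|\). For \(\phi,\psi\in T\), let \(\theta_{\phi\psi}\) be the angle between the corresponding lines of \(\R^n\).

The next formula is the standard identity underlying Gaussian comparison inequalities. The weights that it involves also appear in the study of Gaussian partitions \cite{MN}.

\begin{lemma}\label{walls}
There are finite nonnegative measures \(\omega_{\phi\psi}=\omega_{\psi\phi}\) on \(\cH\) such that, for every \(\phi\in T\) and every bounded \(C^1\) vector field \(F\) with bounded derivative,
\begin{equation}\label{ibp}
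\E\bigl[\ip G{F(G)}-\dv F(G);\ \Phi=\phi\bigr]
=\sum_{\psi\in T}\int\ip{\phi-\psi}{F}\,d\omega_{\phi\psi}.
\end{equation}
Their total masses \(w_{\phi\psi}\) satisfy
\begin{align}
\sum_{\phi,\psi}w_{\phi\psi}\|\phi-\psi\|^2&=2W(A),\label{energy}\\
\sum_{\phi,\psi}w_{\phi\psi}\|\psi\|\,(1-\cos^m\theta_{\phi\psi})&\leq\E\frac{\ip G\Phi}{\|\Phi\|}.\label{angular}
\end{align}
\end{lemma}

\begin{proof}
Up to a null set, \(\{\Phi=\phi\}\) is the normal cone of \(\conv T\) at \(\phi\). Each facet of this cone is shared with the cone of an adjacent vertex \(\psi\), and its inner normal is parallel to \(\phi-\psi\). Let \(\omega_{\phi\psi}\) be the Gaussian surface measure on that facet divided by \(\|\phi-\psi\|\), and let it be zero for all other pairs. Then \eqref{ibp} is the divergence theorem.

Taking \(F=\phi\), summing over \(\phi\) and using the symmetry of \(w\), we obtain \eqref{energy}. Now take \(F=\phi/\|\phi\|\), and let \(a_{\phi\psi}=\pm\cos^m\theta_{\phi\psi}\) be the cosine of the angle between \(\phi\) and \(\psi\). By symmetry again,
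\[
\E\frac{\ip G\Phi}{\|\Phi\|}
=\sum_{\phi,\psi}w_{\phi\psi}\bigl(\|\phi\|-a_{\phi\psi}\|\psi\|\bigr)
=\sum_{\phi,\psi}w_{\phi\psi}\|\psi\|(1-a_{\phi\psi}),
\]
which implies \eqref{angular}.
\end{proof}

\section{The size of the polynomial on the edges}

For \(z\in K\setminus\{0\}\) and \(j\geq1\), consider the cap
\[
K(z,j)=\{x\in K:\ip xz\geq(1-j/m)|z|^2\}.
\]
We first show that the edges control the Gaussian width of each cap.

\begin{lemma}\label{cap}
If \(g\) is a standard Gaussian vector in \(z^\perp\), then
\[
\sqrt m\,|z|^{m-1}\,\E\sup_{x\in K(z,j)}|\ip gx|\leq4j\,W(K^{(1)}).
\]
\end{lemma}

\begin{proof}
By homogeneity assume \(|z|=1\). Let \(K'=\{u\in K:\ip uz\geq1-\frac1{2m}\}\). On \(K'\) we have \(\ip uz^{m-1}\geq1/2\). The maximum of \(|\ip g\cdot|\) on \(K'\) is attained at an extreme point, which belongs to \(K^{(1)}\) by Lemma \ref{dubins}. Hence \eqref{linear} gives
\[
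W(K^{(1)})\geq\frac{\sqrt m}2\,\E\sup_{u\in K'}|\ip gu|.
\]
If \(x\in K(z,j)\), then \(u=z+(x-z)/(2j)\) lies in \(K'\), and \(\ip gu=\ip gx/(2j)\).
\end{proof}

\begin{lemma}\label{local}
Let \(0<\rho\leq|z|\), and let \(B\subset K(z,j)\) consist of points of norm at most \(\rho\). Then
\[
W(B)\leq Cj\,(\rho/|z|)^{m-1}\,W(K^{(1)}).
\]
\end{lemma}

\begin{proof}
Assume \(|z|=1\). A longest point of \(K\) is extreme, so \(W(K^{(1)})\geq c\). Let \(g\) be as in Lemma \ref{cap}, and let \(g_0,g_1\) be further independent standard Gaussian variables. By \eqref{upperdist} and the Sudakov--Fernique inequality,
\[
\E\sup_BP\leq\E\sup_{x\in B}\Bigl(g_0|x|^m+\sqrt m\,\rho^{m-1}\bigl(\ip gx+g_1\ip xz\bigr)\Bigr).
\]
On \(B\), the number \(\ip xz\) varies in an interval of length \(j/m\). By Lemma \ref{cap}, the right-hand side is therefore at most
\[
\rho^m+\rho^{m-1}\bigl(4jW(K^{(1)})+j/\sqrt m\bigr).
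\]
The result follows from \eqref{basic}.
\end{proof}

We now assemble the caps, using a greedy selection of the kind familiar from the theory of majorizing measures \cite{Tal}. The parameter \(\Lambda\) records that points close to much longer points contribute little.

\begin{proposition}\label{edges}
There is an absolute constant \(C_0\) with the following property. Let \(\Lambda\geq1\) and \(A\subset K\setminus\{0\}\). Suppose that for every \(x\in A\) there is \(z\in K\) with
\[
\ip zx\geq|x|^2,\qquad|z|^m\geq\Lambda|x|^m.
\]
Then \(W(A)\leq C_0\Lambda^{-1/3}W(K^{(1)})\). In particular, \(W(K)\leq C_0W(K^{(1)})\).
\end{proposition}

\begin{proof}
We may assume that \(A\) is finite. Write \(U=W(K^{(1)})\). For \(x\in A\), let \(z(x)\) be a longest point of \(\{z\in K:\ip zx\geq|x|^2\}\). It is an extreme point of this set, so \(z(x)\in K^{(1)}\). Moreover \(|z(x)|^m\geq\Lambda|x|^m\).

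Let \(z_1\) be a longest vector among the \(z(x)\). Let \(A_1\) consist of those \(x\) for which \(z(x)\) makes an angle at most \(m^{-1/2}\) with \(z_1\). Remove \(A_1\) and repeat. This produces a partition \((A_i)\) of \(A\) and vectors \(z_i\) with nonincreasing norms and mutual angles greater than \(m^{-1/2}\). For \(x\in A_i\) we have \(|z(x)|\leq|z_i|\).

For each \(a\), at most one \(z_b\) makes an angle smaller than \(m^{-1/2}/2\) with \(-z_a\). Thus at least half of \(z_1,\dots,z_i\) span lines with mutual angles at least \(m^{-1/2}/2\). By \eqref{lowerdist}, their \(m\)-th powers are \(c|z_i|^m\)-separated. Sudakov's minoration, together with \eqref{basic} for \(i\leq2\), yields
\begin{equation}\label{sudakov}
|z_i|^m\sqrt{\log(i+1)}\leq CU.
\end{equation}

Next we estimate \(W(A_i)\). For \(x\in A_i\), put
\[
l=\lfloor m\log(|z_i|/|x|)\rfloor\geq\lfloor\log\Lambda\rfloor .
\]
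Then \(|x|/|z_i|\geq1-(l+1)/m\). Denote normalized vectors by a hat. We have \(\ip{\hat x}{\hat z(x)}\geq|x|/|z(x)|\geq1-(l+1)/m\), and so
\[
1-\ip{\hat x}{\hat z_i}\leq|\hat x-\hat z(x)|^2+|\hat z(x)-\hat z_i|^2\leq\frac{2l+3}m.
\]
It follows that
\[
1-\frac{\ip x{z_i}}{|z_i|^2}
=\Bigl(1-\frac{|x|}{|z_i|}\Bigr)+\frac{|x|}{|z_i|}\bigl(1-\ip{\hat x}{\hat z_i}\bigr)\leq\frac{3l+4}m.
\]
Apply Lemma \ref{local} to the points with a given value of \(l\), taking \(j=3l+4\) and \(\rho=e^{-l/m}|z_i|\). Since \((m-1)/m\geq1/2\), summing over \(l\) gives
\[
W(A_i)\leq CU\sum_{l\geq\lfloor\log\Lambda\rfloor}(3l+4)e^{-l/2}\leq C\Lambda^{-1/3}U.
\]

Finally, \eqref{sudakov} shows that \(\sup_{A_i}|x|^m\leq a/\sqrt{\log(i+1)}\), where \(a=CU/\Lambda\). By concentration,
\[
\Prob\Bigl(\sup_{A_i}|P|>W(A_i)+ta\Bigr)\leq(i+1)^{-t^2/2}.
\]
Summing over \(i\) and integrating over \(t\geq2\), we obtain \(W(A)\leq\max_iW(A_i)+Ca\). This proves the first assertion. For the second, take \(\Lambda=1\), \(A=K\setminus\{0\}\) and \(z=x\).
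\end{proof}

\section{The narrow and the wide parts}

Fix an absolute constant \(\Lambda\geq8\) such that \(C_0\Lambda^{-1/3}\leq1/10\), and let \(q\geq2\) be an integer. We call \(x\in K\setminus\{0\}\) \emph{narrow} if there is a subspace \(E_x\subset x^\perp\), of codimension at most \(q\) in \(\R^n\), such that
\[
|z|^m\leq\Lambda|x|^m\qquad\text{for all }z\in K\cap(x+E_x).
\]
The remaining points of \(K\setminus\{0\}\) are \emph{wide}. Denote the two sets by \(K_{\rm nar}\) and \(K_{\rm wide}\).

We begin with the narrow points, for which an elementary inequality is needed.

\begin{lemma}\label{pointwise}
There is an absolute constant \(C_1\) with the following property. Let \(x,y\neq0\) span lines at angle \(\theta\), and suppose that \(z-x\perp x\) and \(|z|^m\leq\Lambda|x|^m\). Then
\[
|z-x|^2\leq\frac{2\Lambda}m|x|^2,\qquad
m|x|^2|y|^2\sin^2\theta\,|\ip yz|^{m-2}\leq C_1\|x^m\pm y^m\|^2 .
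\]
\end{lemma}

\begin{proof}
The first inequality follows from \(|z-x|^2=|z|^2-|x|^2\) and \(\Lambda^{2/m}-1\leq2\Lambda/m\). Put \(b=\sqrt{2\Lambda}\) and \(s=\sqrt m\sin\theta\). Then
\[
\frac{|\ip yz|}{|x||y|}\leq\cos\theta+\frac b{\sqrt m}\sin\theta\leq\exp\Bigl(\frac{bs-s^2/2}m\Bigr).
\]
Since \(s^2\leq m\), the left-hand side of the second inequality is at most
\[
|x|^m|y|^ms^2\exp(1+bs-s^2/2).
\]
Now use \eqref{lowerdist}, noting that \(s^2\exp(1+bs-s^2/2)/(1-\exp(-s^2/2))\) is bounded on \((0,\infty)\).
\end{proof}

\begin{proposition}\label{narrow}
We have \(W(K_{\rm nar})\leq W(K^{(2q)})+\dfrac Cq\,W(K)\).
\end{proposition}

\begin{proof}
Let \(A\) be a nonempty finite subset of \(K_{\rm nar}\), and use the notation of Section 3. Write each \(\phi\in T\) as \(\eps_\phi x_\phi^m\), with \(x_\phi\in A\) and \(\eps_\phi=\pm1\). Define the deterministic polynomial
\[
p_\phi(z)=\E[\eps_\phi P(z);\ \Phi=\phi].
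\]
Then \(\sum_\phi p_\phi(x_\phi)=W(A)\). Fix \(\phi\), and abbreviate \(x=x_\phi\). By \eqref{ibp} with a constant vector field,
\[
p_\phi(z)=\sum_\psi w_{\phi\psi}\bigl(\ip xz^m-\eps_\phi\eps_\psi\ip{x_\psi}z^m\bigr).
\]
The first term in parentheses is constant on \(x+E_x\). Set
\[
a_\phi=\sum_\psi w_{\phi\psi}\|\phi-\psi\|^2>0,\qquad
\lambda=\frac{C_1m\,a_\phi}{q|x|^2}.
\]
Let \(z\in K\cap(x+E_x)\), and let \(D\) be a subspace of \(E_x\). The projection of \(x_\psi\) onto \(D\) has norm at most \(|x_\psi|\sin\theta_{\phi\psi}\). Hence Lemma \ref{pointwise} bounds the trace of the Hessian on \(D\):
\begin{equation}\label{trace}
\bigl|\tr_D\nabla^2p_\phi(z)\bigr|
\leq m^2\sum_\psi w_{\phi\psi}|\ip{x_\psi}z|^{m-2}|x_\psi|^2\sin^2\theta_{\phi\psi}\leq q\lambda .
\end{equation}

Let \(z_\phi\) maximize \(p_\phi(z)+\lambda|z-x|^2\) on \(K\cap(x+E_x)\), and take \(D=D_K(z_\phi)\cap E_x\). We can move from \(z_\phi\) both ways along every direction of \(D\). So the Hessian of the maximized function is nonpositive on \(D\), and \eqref{trace} gives \(2\lambda\dim D\leq q\lambda\). Since \(E_x\) has codimension at most \(q\), we conclude that \(z_\phi\in K^{(2q)}\).

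Comparing \(z_\phi\) with \(x\) and using Lemma \ref{pointwise}, we also have
\[
p_\phi(z_\phi)\geq p_\phi(x)-\lambda|z_\phi-x|^2\geq p_\phi(x)-\frac{2\Lambda C_1}q\,a_\phi .
\]
Now sum over \(\phi\) and apply \eqref{energy}:
\[
W(K^{(2q)})\geq\E\bigl[\eps_\Phi P(z_\Phi)\bigr]=\sum_\phi p_\phi(z_\phi)\geq W(A)-\frac{4\Lambda C_1}q\,W(A).
\]
Taking the supremum over \(A\) finishes the proof.
\end{proof}

We next show that the wide points rarely compete for the maximum.

\begin{proposition}\label{wide}
If \(K_{\rm wide}\neq\emptyset\), then
\[
\Prob\Bigl(\sup_{K_{\rm wide}}|P|=M(P)\Bigr)\leq\frac C{q^2}.
\]
\end{proposition}

\begin{proof}
Write \(A=K_{\rm wide}\), \(r=\sup_A|x|^m\), and \(L=\{z\in K:|z|^m\leq\Lambda r\}\). The set \(L\) is compact and convex, and it contains \(A\).

Let \(x\in A\). For \(i=1,\dots,q\), the orthogonal complement of \(x,z_1-x,\dots,z_{i-1}-x\) has codimension at most \(q\). Since \(x\) is wide, we can therefore choose successively \(z_1,\dots,z_q\in K\) such that
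\[
x,\ z_1-x,\ \dots,\ z_q-x\quad\text{are orthogonal},\qquad|z_i|^m>\Lambda|x|^m.
\]
Moving each \(z_i\) towards \(x\), we may arrange that \(|z_i|^m=\Lambda|x|^m\), so that \(z_i\in L\). This construction has two consequences.

First, Proposition \ref{edges} applies with \(L\) in place of \(K\), and it gives
\begin{equation}\label{ten}
W(L)\geq10\,W(A).
\end{equation}
Second, \(\ip{z_i}{z_j}=\ip{z_i}x=|x|^2\) for \(i\neq j\). Hence the variables \(P(z_i)-P(x)\) are independent of each other and of \(P(x)\), with common variance \(\sigma^2=(\Lambda^2-1)|x|^{2m}\). Choose \(x\) so that \(\sigma\geq\Lambda r/2\). Among intervals of a given length, the centered one has the largest Gaussian measure. Conditioning on \(P(x)\), we obtain
\begin{equation}\label{iid}
\Prob\bigl(M(P)\leq\sigma\sqrt{\log q}\bigr)\leq(1-cq^{-2/3})^q\leq Cq^{-2}.
\end{equation}

Put \(s=r\sqrt{\log q}\) and \(t=W(A)+2s\). By concentration, \(\Prob(\sup_A|P|>t)\leq q^{-2}\). It remains to prove that \(\Prob(M(P)\leq t)\leq Cq^{-2}\).

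If \(W(A)\leq\Lambda s/4\), then \(t\leq\Lambda s/2\leq\sigma\sqrt{\log q}\), and \eqref{iid} applies. Otherwise \(t\leq2W(A)\), and \eqref{ten} gives
\[
W(L)-t\geq8W(A)>2\Lambda r\sqrt{\log q}.
\]
Since \(|z|^m\leq\Lambda r\) on \(L\), concentration yields \(\Prob(\max_L|P|\leq t)\leq q^{-2}\).
\end{proof}

\section{Proof of the main result}

\begin{theorem}\label{main}
There is an absolute constant \(C\) such that, for all \(n\geq1\), \(m\geq2\), \(k\geq1\) and every compact convex set \(K\subset\R^n\), a polynomial \(P\) chosen according to \(\gauss\) satisfies
\[
\E M(P)\leq\Bigl(1+\frac Ck\Bigr)\E V_k(P).
\]
\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{defect}
\E\bigl(M(P)-V_k(P)\bigr)\leq\frac Ck\,\E M(P).
\end{equation}
This is trivial for \(k\leq3\), so let \(k\geq4\) and \(q=\lfloor k/2\rfloor\). Outside the event of Proposition \ref{wide}, \(M(P)\) is the supremum of \(|P|\) over the narrow points. By \eqref{basic} and the variance bound, \(\E M(P)^2\leq CW(K)^2\). The Cauchy--Schwarz inequality therefore gives
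\[
W(K)\leq W(K_{\rm nar})+\frac Cq\,W(K).
\]
Together with Proposition \ref{narrow}, this proves \eqref{defect}. Finally, Proposition \ref{edges} gives \(\E M(P)\leq C_0\E V_k(P)\), which we insert in the right-hand side of \eqref{defect}.
\end{proof}

\begin{corollary}\label{prob}
Under the same assumptions, for every \(0<\eta<1\),
\[
\gauss\{P:V_k(P)\geq(1-\eta)M(P)\}\geq1-\frac C{\sqrt{k\eta}}.
\]
\end{corollary}

\begin{proof}
Every nonzero seminorm \(N\) of a centered Gaussian vector satisfies \(\Prob(N\leq t\,\E N)\leq Ct\) for \(t>0\); see \cite{Lat}. Combining this with \eqref{defect} and Markov's inequality, we get
\[
\Prob(M-V_k>\eta M)\leq\Prob(M\leq t\,\E M)+\Prob(M-V_k>\eta t\,\E M)\leq Ct+\frac C{k\eta t}.
\]
Take \(t=(k\eta)^{-1/2}\).
\end{proof}

Let us check that Theorem \ref{main} contains the estimate of \cite{PZ26}. For \(K=[-1,1]^n\), put \(B=\max_i\max_K|\partial_i^2P|\). Replacing one coordinate by the better endpoint loses at most \(B/2\), so \(V_k-V_0\leq kB/2\). Polarizing the remaining \(m-2\) arguments and taking a union bound over vertices gives \(\E B\leq C_mn^{(m-1)/2}\). Lemma \ref{cap}, with \(z=(1,\dots,1)\) and \(j=2m\), gives \(\E M\geq c_mn^{(m+1)/2}\). Hence
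\[
\E(M-V_0)\leq C_m\Bigl(\frac1k+\frac kn\Bigr)\E M .
\]
With \(k=\lfloor\sqrt n\rfloor\), the argument of Corollary \ref{prob} yields \(1-V_0/M=O_\Prob(n^{-1/2})\) for fixed \(m\).

\section{The dimension of the norming face}

Let \(\mathcal T=\{\pm x^m:x\in K,\ x\neq0\}\). Almost surely \(M(P)>0\), and the convex function \(G\mapsto M(P)\) is differentiable at \(G\). There is then a unique \(\Phi\in\mathcal T\) with \(\ip G\Phi=M(P)\). In particular, the norming point \(x^*\) is unique up to sign. Define
\[
d(P)=\max\{\dim D_K(x):x\in K,\ |P(x)|=M(P)\},\qquad
\kappa=\E\frac{M(P)}{|x^*|^m}.
\]

For \(\phi=\eps x^m\in\mathcal T\), let \(v=x/|x|\). Let \(H_\phi\) be the linear map from \(\cH\) to the symmetric \(n\times n\) matrices determined by
\[
H_\phi(y^m)=\eps\binom m2^{1/2}\ip yv^{m-2}\,y'\otimes y',
\]
where \(y'\) is the projection of \(y\) onto \(v^\perp\). This map is unchanged if \((\eps,x)\) is replaced by \(((-1)^m\eps,-x)\), and it depends continuously on \(\phi\). The matrix \(H_\phi G\) represents the quadratic form \(\eps P_2\) in \eqref{expansion}. Thus \(H_\phi H_\phi^*\) is the orthogonal projection, for the Hilbert--Schmidt product, onto the matrices that annihilate \(v\).

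\begin{lemma}\label{loop}
Let \(\phi\mapsto\Pi_\phi\) be a Borel family of symmetric contractions on \(\R^n\), with \(\Pi_\phi x=0\) whenever \(\phi=\pm x^m\). Let \(f\colon\R\to\R\) be smooth and bounded, with bounded derivative. For a symmetric matrix \(Y\), put
\[
S_\phi(Y)=\Pi_\phi f(\Pi_\phi Y\Pi_\phi)\Pi_\phi .
\]
Then, with \(Y=H_\Phi G\) and the divergence taken in the matrix variable,
\[
\Bigl|\E\bigl[\tr(YS_\Phi(Y))-(\dv S_\Phi)(Y)\bigr]\Bigr|\leq\sqrt2\,\|f\|_\infty\,\kappa .
\]
\end{lemma}

\begin{proof}
First replace \(K\) by a finite subset of \(K\setminus\{0\}\). Apply \eqref{ibp} to \(F(G)=H_\phi^*S_\phi(H_\phi G)\), whose divergence is \((\dv S_\phi)(H_\phi G)\). Write \(\theta=\theta_{\phi\psi}\). Since \(H_\phi\phi=0\) and \(S_\phi\) has operator norm at most \(\|f\|_\infty\),
\[
|\ip{\phi-\psi}F|\leq\frac m{\sqrt2}\|f\|_\infty\|\psi\|\cos^{m-2}\theta\,\sin^2\theta
\leq\sqrt2\,\|f\|_\infty\|\psi\|(1-\cos^m\theta).
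\]
The last step uses the convexity of \(a\mapsto a^{m/2}\). Summing over \(\phi,\psi\) and applying \eqref{angular} proves the inequality for the finite set.

Now let the finite sets increase to a dense subset of \(K\). By uniqueness, their maximizers converge almost surely to \(\Phi\). The expression inside the expectation is a continuous function of \((\Pi,Y)\), bounded by a constant times \(1+\|G\|\). Also \(|\ip G\phi|/\|\phi\|\leq\|G\|\). Dominated convergence proves the lemma when \(\phi\mapsto\Pi_\phi\) is continuous.

A Borel family is a limit of continuous families of symmetric matrices, almost everywhere for the law of \(\Phi\). After compressing these to \(x^\perp\) and truncating their eigenvalues to \([-1,1]\), they satisfy the hypotheses and have the same limit. One more application of dominated convergence completes the proof.
\end{proof}

We apply the lemma with a resolvent, as is customary in random matrix theory.

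\begin{theorem}\label{exact}
For all \(n\geq1\), \(m\geq2\) and every compact convex set \(K\subset\R^n\) different from \(\{0\}\),
\[
\E\,d(P)\leq1+4\kappa^{2/3}\leq C(n\log m)^{1/3}.
\]
\end{theorem}

\begin{proof}
For \(\phi\in\mathcal T\), choose \(x\in K\) with \(\phi=\pm x^m\). If there are two choices, take one with larger \(\dim D_K(x)\), breaking ties lexicographically. Let \(\Pi_\phi\) be the orthogonal projection onto \(D_\phi=D_K(x)\cap x^\perp\). This family is Borel, because \(D_K(x)\) is the increasing union of the sets \(N\bigl((K-x)\cap(x-K)\bigr)\), each of which has closed graph in \(x\).

Let \(\mu_1,\dots,\mu_\ell\) be the eigenvalues of the compression of \(H_\Phi G\) to \(D_\Phi\). Then \(d(P)\leq\ell+1\). If \(\Phi=\eps x^m\), the function \(\eps P\) has a local maximum at \(x\) along \(D_\Phi\). So all \(\mu_i\leq0\), by \eqref{expansion}. Lemma \ref{loop} with \(f=1\) gives
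\begin{equation}\label{first}
\E\sum_i|\mu_i|\leq\sqrt2\,\kappa .
\end{equation}

Next fix \(\lambda>0\). Choose \(f\) as in the lemma, with \(\|f\|_\infty\leq\sqrt2\) and \(f(\mu)=\lambda/(\lambda-\mu)\) for \(\mu\leq0\). The derivative of a matrix function is given by divided differences. Hence, interpreting the quotient as \(f'(\mu_i)\) when \(\mu_i=\mu_j\),
\[
(\dv S_\Phi)(Y)=\sum_{i\leq j}\frac{f(\mu_i)-f(\mu_j)}{\mu_i-\mu_j}
=\frac1\lambda\sum_{i\leq j}f(\mu_i)f(\mu_j)\geq\frac1{2\lambda}\Bigl(\sum_if(\mu_i)\Bigr)^2 .
\]
On the other hand, \(\tr(YS_\Phi(Y))=\sum_i\mu_if(\mu_i)\leq0\). Lemma \ref{loop} therefore gives
\begin{equation}\label{second}
\E\Bigl(\sum_if(\mu_i)\Bigr)^2\leq4\lambda\kappa .
\end{equation}
Since \(1\leq f(\mu)+|\mu|/\lambda\) for \(\mu\leq0\), the estimates \eqref{first} and \eqref{second} imply
\[
\E\,\ell\leq2\sqrt{\lambda\kappa}+\sqrt2\,\kappa/\lambda .
\]
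Taking \(\lambda=\kappa^{1/3}\) proves the first inequality.

For the second, note that \(\kappa\leq W(S^{n-1})\). On the sphere, \(\|x^m-y^m\|\leq\min(2,\sqrt m\,|x-y|)\) by \eqref{upperdist}. Dudley's bound gives \(W(S^{n-1})\leq C\sqrt{n\log m}\).
\end{proof}

\section{The vertices}

We end by showing that the restriction \(k\geq1\) in Theorem \ref{main} is necessary, and by describing two situations in which the vertices suffice.

\begin{theorem}\label{vertices}
Let \(m\geq2\).
\begin{enumerate}
\item[(a)] For the bipyramid \(K=\conv\bigl(\{\pm e_0\}\cup n^{-3/4}[-1,1]^n\bigr)\subset\R e_0\oplus\R^n\),
\[
\E V_0(P)\leq C_mn^{-1/4}\,\E M(P).
\]
\item[(b)] If the extreme points of \(K\) lie on a Euclidean sphere centered at the origin, then \(\E M(P)\leq C\,\E V_0(P)\), with \(C\) absolute.
\item[(c)] If \(k\geq1\) and every face of \(K\) of dimension at most \(k\) has diameter at most \(\delta\max_K|x|\), then
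\[
\E V_0(P)\geq\Bigl(1-\frac Ck-C_m\delta\Bigr)\E M(P).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apart from \(\pm e_0\), there are \(2^n\) vertices, each of norm \(n^{-1/4}\). A union bound gives \(\E V_0\leq1+Cn^{1/2-m/4}\leq C\). Now apply \eqref{linear}, with \(v=e_0\), to the midpoints of the segments joining \(e_0\) to these vertices. It gives \(\E M\geq2^{-m}n^{-3/4}\,\E\|g\|_1\geq c_mn^{1/4}\).

(b) Assume that the sphere has radius one. In the proof of Proposition \ref{edges} with \(\Lambda=1\), we may take \(z(x)\in K^{(0)}\), since a linear functional attains its maximum on \(K\) at an extreme point. That proof and the proof of Lemma \ref{local} then apply with \(K^{(0)}\) in place of \(K^{(1)}\), provided we establish the following version of Lemma \ref{cap} for \(z\in K^{(0)}\):
\begin{equation}\label{inscribed}
\sqrt m\,\E\sup_{x\in K(z,j)}|\ip gx|\leq Cj\,W(K^{(0)}).
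\end{equation}
For a unit vector \(y\), let \(y'\) be its projection onto \(z^\perp\), and set
\[
h(y)=\frac{\sqrt m\,y'}{1+m|y'|^2},\qquad X_y=|\ip g{h(y)}|.
\]
Write \(x\in K(z,j)\) as a convex combination \(\sum_at_ay_a\) of extreme points. Since \(|y'|^2\leq2(1-\ip yz)\), we have \(\sum_at_a\,m|y_a'|^2\leq2j\). Hence
\[
\sqrt m\,|\ip gx|\leq(1+2j)\sup_{y\in K^{(0)}}X_y .
\]
The map \(h\) is odd, bounded by \(1/2\) and \(\sqrt m\)-Lipschitz. By \eqref{lowerdist}, the subgaussian norm of \(X_y-X_{\tilde y}\) is therefore at most
\[
C\min_\pm|h(y)\pm h(\tilde y)|\leq C\|y^m-\tilde y^m\|.
\]
Talagrand's comparison theorem \cite[Chapter 2]{Tal} states the following: if the increments of a process \(X\) are subgaussian with respect to the canonical metric of a centered Gaussian process \(Z\), then \(\E\sup|X_y-X_{\tilde y}|\leq C\,\E\sup Z\). We apply it with \(Z=P\) on \(K^{(0)}\). As \(X_z=0\), this proves \eqref{inscribed}.

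(c) Assume \(\max_K|x|=1\) and, without loss of generality, \(\delta\leq2\). Every \(x\in K^{(k)}\) is a convex combination of extreme points at distance at most \(\delta\) from \(x\). When we average their Taylor expansions about \(x\), the linear terms cancel. Thus
\[
V_k-V_0\leq\binom m2\sup\bigl|\ip G{y^{\otimes(m-2)}\otimes u\otimes u}\bigr|,
\]
where the supremum is over \(y\in K\) and \(u\in K-K\) with \(|u|\leq\delta\). On this set the tensor is a \(C_m\delta\)-Lipschitz function of \((y,u)\), and it vanishes for \(u=0\). The Sudakov--Fernique inequality gives
\[
\E(V_k-V_0)\leq C_m\delta\,\E\sup_{x\in K}|\ip{\tilde g}x|,
\]
with \(\tilde g\) standard Gaussian in \(\R^n\). Apply Lemma \ref{cap} to a longest point \(z\) with \(j=2m\), so that \(K(z,j)=K\). Together with \eqref{basic}, it shows that the last expectation is at most \(C\sqrt m\,W(K)\). The assertion now follows from \eqref{defect}.
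\end{proof}

For example, let \(K\) be a product of \(N\) polytopes, each contained in a Euclidean unit ball and each having a point of norm one. The factors may be different and of any dimensions. A face of dimension at most \(k\) involves at most \(k\) nontrivial factors, so (c) applies with \(\delta=2\sqrt{k/N}\). Taking \(k\approx N^{1/3}\), we conclude that for fixed degree the vertices of every such product are asymptotically norming as \(N\to\infty\).

\end{document}
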